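# A Short Correctness Proof for Flattening in Functional Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar (2011) translated logic programs with partial evaluable functions, whose only constructors are constants, into theories without evaluable functions. He showed that the translation preserves satisfaction at both worlds of every here-and-there interpretation. We give a shorter proof of this theorem, for the same translation and with the rule operator read as in the original proof. Once the variables of a rule are instantiated, the auxiliary variables of the translation have just one relevant ground instance, which is the same in both worlds. Their quantifiers can therefore be erased, whether existential or universal. A single lemma then covers all literals and all rule heads, including apartness and choice.

**Keywords:** Answer Set Programming, Equilibrium Logic, Partial Functions, Flattening.

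## 1 Introduction

Answer Set Programming (ASP) grew out of the stable model semantics (Gelfond and Lifschitz 1988) as an essentially relational language. Its characterisation by Equilibrium Logic (Pearce 1996; Pearce and Valverde 2004) made it possible to study richer languages in purely logical terms. One of these is the language of Cabalar (2011), in which rules may define the values of *partial evaluable functions*.

Such programs are computed by *flattening*. Each function is replaced by a predicate for its graph, and auxiliary variables carry the values of nested terms. The central result of Cabalar (2011), his Theorem 1, states that a program $\Pi$ and its flattening $\Gamma(\Pi)$ are satisfied at the same worlds of corresponding interpretations. Its proof uses an induction on terms, a lemma on literals with three cases, and a lemma on rules with four. Apartness literals are not treated there, and the case of choice rules is left to analogy. Later work on related translations first rewrites the program into a normal form and then replaces functions by predicates (Bartholomew and Lee 2019; Cabalar et al. 2026).

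In this paper we prove the whole theorem from one lemma, with no intermediate normal form and no separate arguments for heads, bodies, negation or choice conditions. The idea is to assign the auxiliary variables their values in the world *there*, and to use this substitution in the world *here* too, even for terms that are undefined in the latter. Every other substitution is vacuous in both worlds. As in the original theorem, constructors are constants, and rules have the meaning used in the original proof, which we spell out in Section 4. No earlier result on flattening is assumed.

Section 2 shows the idea on one rule. Section 3 recalls the logic, and Section 4 presents the programs, their translation and the results. Section 5 compares the argument with earlier ones, and Section 6 concludes. The proofs are in the Appendix.

## 2 A Motivating Example

**Example 1.** Let $next$ be a partial function, and consider the rule

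$$visited(next(next(0)))\ \texttt{:-}\ \neg\, blocked(next(0))$$

whose head is enforced only when its argument is defined. The rule is flattened into

$$\begin{aligned}visited(X_2)\leftarrow{}& holds\_next(0,X_1)\wedge holds\_next(X_1,X_2)\\ &\wedge\neg\exists X_3\,\big(holds\_next(0,X_3)\wedge blocked(X_3)\big).\qquad\Box\end{aligned}$$

The variables $X_1,X_2$ are universally quantified, while $X_3$ is existentially quantified under a negation. This suggests that they need different treatments.

Take, however, an interpretation where $next(0)=1$ in both worlds, while $next(1)$ is undefined *here* and equals $2$ *there*. Any values other than $X_1=1$, $X_2=2$ falsify the body in both worlds. Any value other than $X_3=1$ falsifies the formula under $\exists$ in both worlds. All that remains is

$$\begin{aligned}visited(2)\leftarrow{}& holds\_next(0,1)\wedge holds\_next(1,2)\\ &\wedge\neg\big(holds\_next(0,1)\wedge blocked(1)\big).\end{aligned}$$

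This is the original rule with its terms replaced by their values. The $holds\_next$ atoms now only record the worlds at which those terms are defined.

## 3 Quantified Equilibrium Logic with Evaluable Functions

The definitions in this section and the next are those of Cabalar (2011), for the signatures used in his theorem. A *signature* $\Sigma=\langle\mathcal C,\mathcal F,\mathcal P\rangle$ consists of a non-empty set $\mathcal C$ of constants, a set $\mathcal F$ of evaluable function symbols (possibly of arity $0$), and a set $\mathcal P$ of predicates. The word *constant* always refers to $\mathcal C$, which we do not require to be finite.

Formulas are first-order formulas with equality, and $\neg\alpha$ abbreviates $\alpha\to\bot$. Boldface letters denote tuples, on which all operations act componentwise.

**Definition 1 (State).** A *state* is a pair $(\sigma,A)$. Here $A$ is a set of atoms $p(\mathbf c)$ whose arguments are constants, and $\sigma$ maps ground terms to $\mathcal C\cup\{\mathtt u\}$, where $\mathtt u$ means *undefined*, so that:

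- (i) $\sigma(c)=c$ for $c\in\mathcal C$;
- (ii) $\sigma(f(\mathbf t))=\mathtt u$ if some component of $\sigma(\mathbf t)$ is $\mathtt u$, and $\sigma(f(\mathbf t))=\sigma(f(\sigma(\mathbf t)))$ otherwise.

We write $(\sigma,A)\preceq(\sigma',A')$ when $A\subseteq A'$ and $\sigma'$ agrees with $\sigma$ on every term that is defined under $\sigma$. $\Box$

**Definition 2 (Interpretation).** An *interpretation* is a pair $I=\langle S^{\mathsf h},S^{\mathsf t}\rangle$ of states $S^w=(\sigma^w,A^w)$ with $S^{\mathsf h}\preceq S^{\mathsf t}$. The worlds *here* and *there* are ordered by $\mathsf h\le\mathsf t$. Satisfaction of sentences is given by:

- $I,w\models p(\mathbf t)$ iff $p(\sigma^w(\mathbf t))\in A^w$;
- $I,w\models t_1=t_2$ iff $\sigma^w(t_1)=\sigma^w(t_2)\neq\mathtt u$;
- $\top,\bot,\wedge,\vee$ have their classical clauses at each world;
- $I,w\models\alpha\to\beta$ iff every $w'\ge w$ that satisfies $\alpha$ also satisfies $\beta$;
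- $I,w\models\exists X\,\alpha(X)$ iff $I,w\models\alpha(c)$ for some $c\in\mathcal C$;
- $I,w\models\forall X\,\alpha(X)$ iff $I,w'\models\alpha(c)$ for all $w'\ge w$ and $c\in\mathcal C$. $\Box$

A formula in a theory stands for its universal closure. A *model* of a theory satisfies it at $\mathsf h$. A model $\langle S,S\rangle$ is an *equilibrium model* if there is no model $\langle S',S\rangle$ with $S'\neq S$.

This is a Kripke semantics, so the laws of intuitionistic propositional logic hold. We also use two properties that are built into the definitions:

- *Strictness:* if a term is defined at $w$, so are its subterms.
- *Persistence:* if a term is defined at $w$, it has the same value at every $w'\ge w$.

The *existence* operator (Scott 1979) is $E\,t\stackrel{\rm def}=(t=t)$. For a tuple, $E\,\mathbf t$ is the conjunction over its components, which is $\top$ for the empty tuple. *Apartness* is

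$$t_1\mathbin{\#}t_2\stackrel{\rm def}=E\,t_1\wedge E\,t_2\wedge\neg(t_1=t_2).$$

## 4 Logic Programs with Evaluable Functions

An *FLP-atom* is a formula $p(\mathbf t)$, $t_1=t_2$ or $t_1\mathbin{\#}t_2$. A *literal* is an FLP-atom or its negation. An *LP-term* is a variable or a constant.

**Definition 3 (FLP-rule).** A *rule* is an expression $H\ \texttt{:-}\ B$, where $B$ is a conjunction of literals and $H$ is one of

$$\bot,\qquad p(\mathbf t),\qquad f(\mathbf t):=t',\qquad f(\mathbf t)\in\{Z\mid\varphi(Z)\}.$$

Here $f\in\mathcal F$, and $\varphi(Z)$ is a conjunction of literals. The choice variable $Z$ is local, and is named so that it occurs in neither $\mathbf t$ nor $B$. The first three kinds of rule stand for (1), (2) and (3), respectively. A choice rule stands for (4) and (5) together.

$$\bot\leftarrow B\tag{1}$$

$$p(\mathbf t)\leftarrow E\,\mathbf t\wedge B\tag{2}$$

$$f(\mathbf t)=t'\leftarrow E\,\mathbf t\wedge E\,t'\wedge B\tag{3}$$

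$$f(\mathbf t)=Z\vee\neg(f(\mathbf t)=Z)\leftarrow E\,\mathbf t\wedge B\wedge\varphi(Z)\tag{4}$$

$$\bot\leftarrow E\,\mathbf t\wedge B\wedge\neg\exists Z\,\big(f(\mathbf t)=Z\wedge\varphi(Z)\big)\tag{5}$$

An *FLP-program* is a set of rules. $\Box$

**Remark.** Formulas (1)–(5) are the meaning given to rules in Cabalar's own proof. His Section 4 introduces `:-` by a general recipe that guards each atom of the head with existence conditions, and this recipe needs two clarifications.

First, the guards of an atom must form a single antecedent. The recipe then gives (1) and (2) directly. For an assignment it gives the head $(G\to E\,t')\to(E\,\mathbf t\wedge G\to f(\mathbf t)=t')$, where $G$ says that the arguments of $t'$, if any, exist. By strictness, $(G\to E\,t')\wedge G$ is equivalent to $E\,t'$, so we obtain (3).

Second, a choice must be guarded as a whole, as in (4) and (5). Otherwise the theorem would fail. If $a$ is an undefined $0$-ary function and $q$ is empty, the fact $f(a)\in\{Z\mid q(Z)\}$ is false when guarded atom by atom, whereas its translation is true. $\Box$

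### 4.1 Translation to programs without functions

The target signature $\Sigma^*$ drops each $f/n\in\mathcal F$ and adds a new predicate $holds\_f/(n+1)$. A state for $\Sigma^*$ is thus just a set of atoms.

**Definition 4 (Corresponding interpretation).** For a state $S=(\sigma,A)$, let

$$S^*=A\cup\{holds\_f(\mathbf c,d)\mid\sigma(f(\mathbf c))=d\neq\mathtt u\},$$

where $\mathbf c$ ranges over tuples of constants. For $I=\langle S^{\mathsf h},S^{\mathsf t}\rangle$, let $I^*=\langle(S^{\mathsf h})^*,(S^{\mathsf t})^*\rangle$. $\Box$

**Definition 5 (Translation of terms and literals).** For an LP-term $t$, put $t^*=t$ and $\Phi(t)=\top$. For an occurrence of $t=f(\mathbf v)$, take a fresh variable $X$ and put

$$t^*=X,\qquad\Phi(t)=\Phi(\mathbf v)\wedge holds\_f(\mathbf v^*,X).$$

For a tuple, $\Phi(\mathbf t)$ is the conjunction over its components. With $\mathbf X$ listing the fresh variables of the terms involved, FLP-atoms are translated by

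$$\begin{aligned}
p(\mathbf t)^*&\stackrel{\rm def}=\exists\mathbf X\,\big(\Phi(\mathbf t)\wedge p(\mathbf t^*)\big),\\
(t_1=t_2)^*&\stackrel{\rm def}=\exists\mathbf X\,\big(\Phi(t_1,t_2)\wedge t_1^*=t_2^*\big),\\
(t_1\mathbin{\#}t_2)^*&\stackrel{\rm def}=\exists\mathbf X\,\big(\Phi(t_1,t_2)\wedge\neg(t_1^*=t_2^*)\big).
\end{aligned}$$

Negative literals and conjunctions of literals are translated by starring each of their FLP-atoms. $\Box$

**Definition 6 (Translation of a program).** The theory $\Gamma(\Pi)$ replaces the formulas (1)–(5) of $\Pi$ by, respectively,

$$\bot\leftarrow B^*\tag{1*}$$

$$p(\mathbf t^*)\leftarrow\Phi(\mathbf t)\wedge B^*\tag{2*}$$

$$holds\_f(\mathbf t^*,t'^*)\leftarrow\Phi(\mathbf t)\wedge\Phi(t')\wedge B^*\tag{3*}$$

$$holds\_f(\mathbf t^*,Z)\vee\neg holds\_f(\mathbf t^*,Z)\leftarrow\Phi(\mathbf t)\wedge B^*\wedge\varphi(Z)^*\tag{4*}$$

$$\bot\leftarrow\Phi(\mathbf t)\wedge B^*\wedge\neg\exists Z\,\big(holds\_f(\mathbf t^*,Z)\wedge\varphi(Z)^*\big)\tag{5*}$$

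It also contains, for each $f\in\mathcal F$, the constraint

$$\bot\leftarrow holds\_f(\mathbf U,V)\wedge holds\_f(\mathbf U,W)\wedge\neg(V=W).\tag{6}$$

### 4.2 Correctness

Fix an interpretation $I$. We say that a $\Sigma$-formula $\alpha$ *matches* a $\Sigma^*$-formula $\beta$, written $\alpha\sim\beta$, when

$$I,w\models\alpha\rho\quad\text{iff}\quad I^*,w\models\beta\rho$$

for both worlds $w$ and every substitution $\rho$ of constants for the free variables.

Since $I$ and $I^*$ have the same worlds and the same domain, matching is preserved by every connective and quantifier. By Definition 4, a $\Sigma$-atom without evaluable functions matches itself, and $f(\mathbf v)=v'$ matches $holds\_f(\mathbf v,v')$ whenever $\mathbf v,v'$ are LP-terms. The next lemma takes us from LP-terms to arbitrary terms.

**Lemma 1.** *Let $\alpha(\mathbf Y)\sim\beta(\mathbf Y)$, where $\mathbf Y$ is a tuple of distinct placeholder variables. Let $\mathbf t$ be a tuple of terms of the same length, none of whose variables is in $\mathbf Y$ or is bound in $\alpha$ or $\beta$. Let $\mathbf X$ be the fresh variables of $\Phi(\mathbf t)$, which occur in neither $\alpha$ nor $\beta$. Then*

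$$\begin{aligned}
E\,\mathbf t\wedge\alpha(\mathbf t)\ &\sim\ \exists\mathbf X\,\big(\Phi(\mathbf t)\wedge\beta(\mathbf t^*)\big),\\
E\,\mathbf t\to\alpha(\mathbf t)\ &\sim\ \forall\mathbf X\,\big(\Phi(\mathbf t)\to\beta(\mathbf t^*)\big).\qquad\Box
\end{aligned}$$

Every FLP-atom and its translation have the form of the first line. Every one of (1)–(5) and its translation have the form of the second. This gives Cabalar's theorem.

**Theorem 1 (Correctness of $\Gamma(\Pi)$).** *Let $\Pi$ be an FLP-program as in Definition 3, over a signature $\Sigma$ whose constructors are constants. For every interpretation $I$ for $\Sigma$ and each $w\in\{\mathsf h,\mathsf t\}$,*

$$I,w\models\Pi\quad\text{iff}\quad I^*,w\models\Gamma(\Pi).\qquad\Box$$

**Corollary 1.** *For such a program, $I\mapsto I^*$ is a bijection from the equilibrium models of $\Pi$ onto those of $\Gamma(\Pi)$.* $\Box$

## 5 Related Work

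Flattening is a long-established technique in logic programming (Naish 1991; Rouveirol 1994). The translation $\Gamma$ and Theorem 1 are due to Cabalar (2011). Equivalence (7) in the Appendix is, in substance, his lemma on terms, and we prove it again there. The two proofs part after that point. His carries the conditions on the auxiliary variables, world by world, through each kind of literal and each kind of head. Ours observes that these conditions select a substitution that does not depend on the world, and applies it before looking at the surrounding formula. This step replaces his lemmas on literals and on rules.

Lemma 1 is a relative of the familiar *one-point rule*, by which $\exists X(X=t\wedge\alpha(X))$ and $\forall X(X=t\to\alpha(X))$ both reduce to $\alpha(t)$ in classical logic. The use of value formulas with existential quantifiers in bodies and universal ones in heads also appears in Lifschitz, Lühne and Schaub (2019), for arithmetic terms. Replacing terms by values fixed in advance is how Lin and Wang (2008) define their reduct for total functions. Our proof shows that this device also works when a function is defined *there* but not *here*.

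Bartholomew and Lee (2013; 2019) show that unfolding nested terms into *plain* formulas preserves stable models under Cabalar's semantics. The closest recent work is by Cabalar et al. (2026), who extend flattening to programs with aggregates. They begin with an existential one-point equivalence for atoms (their Proposition 2). They then remove one functional occurrence at a time, distinguishing four kinds of context, until the program is plain (their Theorem 3). Finally, they replace functions by predicates (their Theorem 4).

Those two theorems are stated for answer sets, and the language has different choice rules, so they are not restatements of Theorem 1. Our comparison with them concerns the steps of the argument. We need no rewriting process, no distinction of contexts and no separate passage from plain programs to relational ones. On the other hand, we do not treat aggregates.

## 6 Conclusions

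The correctness of $\Gamma(\Pi)$ follows from one fact: for ground terms $\mathbf t$, the formula $\Phi(\mathbf t)$ has at most one instance that is true at any world, and that instance expresses $E\,\mathbf t$. The proof never uses that bodies and choice conditions are conjunctions of literals. It therefore applies unchanged when they are arbitrary first-order combinations of FLP-atoms, translated atom by atom.

The argument does rely on persistence of values, so it says nothing about semantics in which a function may take different values in the two worlds. Like the original theorem, it concerns $\Gamma(\Pi)$ itself, and not safety or the later passage to normal programs.

## Appendix. Proofs

**Proof of Lemma 1.** Substituting constants for variables commutes with the translation of terms. So we may assume that $\mathbf t$ is ground and that only $\mathbf Y$ is free in $\alpha$ and $\beta$.

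List the occurrences of functional subterms of $\mathbf t$ as $s_1,\dots,s_k$, each after its own subterms, and let $X_i$ be the fresh variable of $s_i$. Then $\Phi(\mathbf t)$ is the conjunction of one atom $holds\_f(\mathbf v^*,X_i)$ for each $s_i=f(\mathbf v)$. For any substitution $\rho$ of constants for $\mathbf X$,

$$I^*,w\models\Phi(\mathbf t)\rho\quad\text{iff}\quad X_i\rho=\sigma^w(s_i)\ \text{ for all } i.\tag{7}$$

Indeed, if the equations before the $i$-th hold, then $\mathbf v^*\rho=\sigma^w(\mathbf v)$, so the $i$-th atom says that $X_i\rho=\sigma^w(f(\sigma^w(\mathbf v)))=\sigma^w(s_i)$. By induction, the first $i$ atoms hold iff the first $i$ equations do.

Now let $\theta$ send $X_i$ to its value *there*, $\sigma^{\mathsf t}(s_i)$, or to an arbitrary constant if that value is $\mathtt u$. By persistence and strictness, the right side of (7) holds iff $\rho=\theta$ and $I,w\models E\,\mathbf t$. Hence $E\,\mathbf t\sim\Phi(\mathbf t)\theta$, and every other instance of $\Phi(\mathbf t)$ is false at both worlds.

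We may therefore erase the quantifiers over $\mathbf X$. With $\mathbf c=\mathbf t^*\theta$, the two right-hand formulas of the lemma are equivalent in $I^*$ to

$$\Phi(\mathbf t)\theta\wedge\beta(\mathbf c)\qquad\text{and}\qquad\Phi(\mathbf t)\theta\to\beta(\mathbf c).$$

It remains to compare $\alpha(\mathbf t)$ with $\beta(\mathbf c)$ at the worlds where $E\,\mathbf t$ holds. At such a world $w$, (7) gives $\sigma^w(\mathbf t)=\mathbf c$, and this value persists. So, by (ii), replacing $\mathbf t$ with $\mathbf c$ changes the truth of no atom at any $w'\ge w$. Thus $\alpha(\mathbf t)$ agrees at $w$ with $\alpha(\mathbf c)$, which matches $\beta(\mathbf c)$ by hypothesis. $\Box$

**Proof of Theorem 1.** Predicates and equality are false on undefined arguments. So every FLP-atom is equivalent to $E\,\mathbf t\wedge\alpha(\mathbf t)$, where $\alpha$ is $p(\mathbf Y)$, $Y_1=Y_2$ or $\neg(Y_1=Y_2)$. Its translation is $\exists\mathbf X(\Phi(\mathbf t)\wedge\alpha(\mathbf t^*))$. Since $\alpha\sim\alpha$, the first line of Lemma 1 shows that the atom matches its translation. Hence $B\sim B^*$ and $\varphi\sim\varphi^*$ for all bodies and choice conditions.

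Take any of (1)–(5), and let $\mathbf s$ be the tuple of terms displayed under $E$. It is empty in (1), is $(\mathbf t,t')$ in (3), and is $\mathbf t$ otherwise. Because $\gamma\wedge\delta\to\varepsilon$ is equivalent to $\gamma\to(\delta\to\varepsilon)$, this formula and its translation can be written as

$$E\,\mathbf s\to\alpha(\mathbf s)\qquad\text{and}\qquad\Phi(\mathbf s)\to\beta(\mathbf s^*),$$

with placeholders $\mathbf Y$ for the displayed occurrences of $\mathbf s$ and $\mathbf s^*$. For instance, (5) and (5\*) give

$$\begin{aligned}
\alpha(\mathbf Y)&:\quad B\wedge\neg\exists Z\,\big(f(\mathbf Y)=Z\wedge\varphi(Z)\big)\to\bot,\\
\beta(\mathbf Y)&:\quad B^*\wedge\neg\exists Z\,\big(holds\_f(\mathbf Y,Z)\wedge\varphi(Z)^*\big)\to\bot.
\end{aligned}$$

In all five pairs, $\beta$ is obtained from $\alpha$ by starring $B$ and $\varphi$ and by replacing each displayed equation $f(\mathbf v)=v'$, where $\mathbf v,v'$ are now variables, with $holds\_f(\mathbf v,v')$. These parts match, so $\alpha\sim\beta$.

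The only variables that can be bound in $\alpha$ or $\beta$ are $Z$ and the fresh variables of $B^*$ and $\varphi^*$, and none of them occurs in $\mathbf s$. The second line of Lemma 1 therefore applies. After quantifying the remaining free variables, the universal closure of each of (1)–(5) matches that of its translation.

Finally, $I^*$ satisfies (6) at both worlds, because each $\sigma^w$ is single-valued. $\Box$

**Proof of Corollary 1.** By (ii), a state is determined by its atoms and by the values $\sigma(f(\mathbf c))$ on tuples of constants, and these can be chosen freely. Moreover, $S\preceq S'$ iff $S^*\subseteq S'^*$, where the direction from right to left is an induction on terms using (ii). So $S\mapsto S^*$ is an order isomorphism onto the sets of atoms in which every $holds\_f$ is single-valued.

Constraint (6) forces both components of any model of $\Gamma(\Pi)$ to be such sets. By Theorem 1, $I\mapsto I^*$ is then a bijection between the models of $\Pi$ and those of $\Gamma(\Pi)$. Being induced by an order isomorphism of states, it preserves and reflects the equilibrium condition. $\Box$
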